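\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\pref{p_{\mathrm{ref}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\head}[1]{\par\vspace{7pt}\noindent\textbf{#1}}

\title{\textbf{\Large Limits of Tuning Nested Risk Measures for\\ Dynamic Electric Vehicle Charging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a charging station that computes its policy from a Markov decision process (MDP) under nested mean-CVaR, and tunes the weight $\lambda$ and level $\alpha$ to trade expected savings against the probability of an undercharged vehicle. For fast charging, Jiang and Powell proved that this probability is monotone in the degree of risk-aversion. They built a tuning method on that fact and left open whether the parameters it recommends have any discernible structure. We show that monotonicity is the only structure their model guarantees. Fix the mean reversion and noise of their price process and a compact rectangle of time-independent parameters with $\lambda<1$. Any two continuous surfaces that are monotone in $(\lambda,\lambda\alpha/(1-\alpha))$ and properly normalized are, to any accuracy, the risk and relative savings of one instance. The seasonality, compensation and reservation lengths depend on the target and can be extreme. Consequently, the recommended parameters can approximately follow any finite path that monotonicity permits. We then give lower bounds on polynomial-size instances with finite monotone price chains. Tuning on an $N\times N$ grid by solving and simulating needs at least $(N-1)^2$ MDP solves if the sample is fixed in advance, whatever regression is used. With adaptive sampling, $2N-1$ solves suffice and $2N-2$ are necessary. With time-dependent parameters and horizon $T$, the best savings at zero risk are NP-hard to approximate within $T^{1-\zeta}$ for every $\zeta>0$.
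\end{abstract}

\section{Introduction}

Nested risk measures are popular in energy operations because they preserve the Bellman recursion \citep{Rus}. One stream of work uses them to generate candidate policies. An MDP is solved for several values of the risk parameters, and the policies are compared by simulation on metrics that an operator can interpret \citep{PM,STCS,Mac}. \citet{MBGV} take a similar approach with the entropic risk measure, tracing the optimal policies over its single parameter.

A second stream studies the nested objective itself. \citet{IPS} measure how closely its value can match a static risk measure, and \citet{BG} develop the theory of monotone models. These results concern a given risk measure. They do not describe the search over risk parameters.

\head{Motivation.} \citet{JP} connect the two streams in a model of electric vehicle (EV) charging. Their Theorem 5 establishes \emph{practical risk compatibility}: under fast charging, raising the parameters of nested mean-CVaR cannot raise the risk of undercharging. Their Section 5 turns this into a tuning method, which solves a fixed sample of MDPs, fits a reward surface and a monotone risk surface, and optimizes over the fits. In their Section 6.3, the recommended parameters move irregularly as the risk tolerance changes. They suggest that this path may have no simple structure and call for further research.

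\head{Problem Overview.} We ask how far this program can be taken. The model has convex costs, threshold policies and linear price dynamics, so one might expect the two surfaces to have a useful property beyond monotonicity. Convex level sets would be one example, and a fixed relation between the two families of level sets would be another. Such a property could explain the recommended path and justify a small sample. We show that none holds throughout the model, and we determine what tuning costs without one.

\head{Our Results.} All results concern the fast charging regime.
\begin{itemize}
\item We characterize the continuous pairs of risk and relative savings surfaces that the model of Jiang and Powell can approximate, on compact rectangles of time-independent parameters with $\lambda<1$. They are exactly the normalized monotone pairs (Theorem~\ref{thm:main}). The mean reversion and the noise can be fixed in advance, for example at their calibrated values. The seasonality, compensation and reservation lengths are chosen by the construction.
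\item In the same setting, the recommended parameters can approximately follow any finite path that monotonicity permits (Corollary~\ref{cor:path}). This answers the question about the path at the level of the model.
\item For finite monotone price chains, we determine the worst-case number of solves needed on an $N\times N$ parameter grid to within one: it is $2N-2$ or $2N-1$. A sample fixed in advance needs at least $(N-1)^2$ points (Theorem~\ref{thm:solves}). The hard instances have polynomial size, prices in $[1,3]$ and constant gaps.
\item For finite monotone price chains and time-dependent parameters, maximizing savings at zero risk is NP-hard to approximate within $T^{1-\zeta}$ (Theorem~\ref{thm:hard}). The same instances are easy when all policies are allowed.
\end{itemize}

\head{Related Ideas.} Theorem~\ref{thm:main} is an indeterminacy result in the spirit of \citet{BM}, who realize arbitrary smooth dynamics as optimal growth policies. Our preliminaries use two known devices: the reduction of a monotone problem to a single worst-case law (see \citealp{Rie,BG}) and a decomposition into units \citep{MT}. Replacing sums of monomials by maxima in logarithmic coordinates is standard in tropical geometry \citep{Viro}. The staircase search and its adversary argument are classical \citep{LS}, and ordered automata are known to evaluate AND--OR formulas \citep{DMRTV}. Our contribution is to realize these objects as charging problems. The key new step is Lemma~\ref{lem:tail}, which extracts separate powers of the two risk parameters from the tails of the price process. Finally, \citet{CH} prove that shape-constrained polynomial regression is consistent as the sample and the degree grow. Theorem~\ref{thm:solves} limits what any regression can do with a small sample.

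Section~\ref{sec:model} gives the model and Section~\ref{sec:structure} its basic properties. Section~\ref{sec:surfaces} characterizes the attainable surfaces, and Section~\ref{sec:select} proves the lower bounds. Proofs of the propositions and lemmas are collected in Appendix~\ref{sec:proofs}.

\section{Mathematical Formulation}\label{sec:model}

\subsection{The Charging Model}

A customer reserves $\tau\ge1$ periods, where $\tau$ is bounded, independent of prices and known on arrival. The battery has capacity $1$ and initial charge $R_0=0$. Given $\tau=T$, at each time $t=0,\dots,T-1$ the station observes a market state $Y_t$ and buys $R_{t+1}-R_t\in[0,1-R_t]$ at the price $P_t$. This is the \emph{fast charging regime}, since one period suffices for a full charge. At time $T+1$, a shortage $h=1-R_T$ is compensated by the payment
\[
\pref\,\bigl[1+\gamma_h h+\gamma(Y_{T+1})\bigr]\,h,
\]
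where $\pref>0$, $\gamma_h\ge0$, and $\gamma$ is positive and nondecreasing. We omit the access fee, which no decision affects.

The market evolves as $Y_{t+1}=F_t(Y_t,\xi_{t+1})$ and $P_t=p_t(Y_t)$. Here $Y_0,\xi_1,\xi_2,\dots$ are independent, and $F_t$ and $p_t$ are nondecreasing in every argument. An \emph{instance} belongs to one of the following two classes.

\begin{definition}[Jump-Diffusion Instance]
The state $Y_0$ is deterministic, and
\[
Y_{t+1}=aY_t+\xi_{t+1},\qquad P_t=g(t)+Y_t,
\]
where $a\in(0,1)$ and $g$ is a sinusoid plus a constant. The $\xi_t$ are identically distributed as a finite mixture of nondegenerate normal laws. The function $\gamma$ is strictly increasing, with Lipschitz constant at most $1/(\pref\,a^2)$.
\end{definition}

The price process of \citet{JP} is the case of a two-component mixture, with $a=e^{-\kappa_Y}$ in their notation. The condition on $\gamma$ is their Assumption 1.

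\begin{definition}[Finite Instance]
The variables $Y_0$ and $\xi_t$ take finitely many values, and all data are given as tables of rational numbers.
\end{definition}

\subsection{Practical Metrics}

Fix $\delta\in(0,1)$. The \emph{risk} and the \emph{savings} of a policy are
\[
\Psi=\P(R_\tau\le1-\delta),\qquad
\Gamma=\E[P_0]-\E[\text{energy cost}+\text{compensation}].
\]
Thus $\Gamma$ is the expected profit in excess of that of the default policy, which charges fully on arrival. The \emph{base model} maximizes $\Gamma$ over all policies subject to $\Psi\le\varepsilon$.

\subsection{The Risk-Averse MDP}

For $\beta_t=(\lambda_t,\alpha_t)\in[0,1]\times(0,1)$, let $\rho_{\beta_t}=(1-\lambda_t)\,\E+\lambda_t\,\mathrm{CVaR}_{\alpha_t}$, where $\mathrm{CVaR}_\alpha$ averages the quantiles above level $\alpha$. Given $\beta=(\beta_0,\beta_1,\dots)$ and $\tau=T$, let $V_T(r,y)$ be $\rho_{\beta_T}$ of the compensation when $(R_T,Y_T)=(r,y)$. For $t<T$, let
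\begin{equation}\label{eq:bellman}
V_t(r,y)=\min_{r\le r'\le1}\;(r'-r)\,p_t(y)+\rho_{\beta_t}\bigl[V_{t+1}(r',F_t(y,\xi_{t+1}))\bigr].
\end{equation}
As in \citet{JP}, the policy takes the smallest minimizer. We write $\Psi(\beta)$ and $\Gamma(\beta)$ for its metrics. The \emph{selection problem} is
\begin{equation}\label{eq:select}
\text{maximize}_\beta\;\;\Gamma(\beta)\quad\text{subject to}\quad\Psi(\beta)\le\varepsilon .
\end{equation}
If $\beta_t$ does not depend on $t$, we write $\beta=(\lambda,\alpha)$. The symbol $\mathbf 0$ denotes any parameter with all $\lambda_t=0$, which gives the risk-neutral policy.

\section{Structure Common to All Instances}\label{sec:structure}

Put $\nu_t=\lambda_t\alpha_t/(1-\alpha_t)$. Mean-CVaR is the distortion risk measure with distortion
\begin{equation}\label{eq:dist}
d_{\beta_t}(u)=(1-\lambda_t)u+\lambda_t\min\Bigl\{\frac{u}{1-\alpha_t},1\Bigr\}
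=u+\min\{\nu_tu,\;\lambda_t(1-u)\}.
\end{equation}
We write $\beta\preceq\beta'$ if $\lambda_t\le\lambda_t'$ and $\nu_t\le\nu_t'$ for all $t$. The componentwise order on $(\lambda_t,\alpha_t)$ used by Jiang and Powell implies this relation.

Let $\Q_\beta$ be the law under which the noise terms are independent and
\[
\Q_\beta(\xi_{t+1}>z)=d_{\beta_t}\bigl(\P(\xi_{t+1}>z)\bigr).
\]
Denote its expectation by $\E_\beta$. Then $\Q_{\mathbf 0}=\P$, the noise is stochastically nondecreasing with respect to $\preceq$, and
\begin{equation}\label{eq:linear}
\rho_{\beta_t}[v(\xi_{t+1})]=\E_\beta[v(\xi_{t+1})]\quad\text{for every integrable nondecreasing }v.
\end{equation}

We view the battery as a stack of layers $s\in[0,1]$, with marginal values
\begin{align*}
m_T(s,y)&=\pref\bigl(1+2\gamma_h(1-s)+\E_\beta[\gamma(Y_{T+1})\mid Y_T=y]\bigr),\\
\tilde m_t(s,y)&=\E_\beta[m_{t+1}(s,Y_{t+1})\mid Y_t=y],\qquad
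m_t(s,y)=\min\{p_t(y),\tilde m_t(s,y)\}\quad(t<T).
\end{align*}

\begin{prop}[Layer Decomposition]\label{prop:layer}
We have $V_t(r,y)=\int_r^1m_t(s,y)\,ds$. The policy buys layer $s$ at the first $t<T$ with $P_t<\tilde m_t(s,Y_t)$, if there is such a time.
\end{prop}

\begin{prop}[Monotone Metrics]\label{prop:mono}
If $\beta\preceq\beta'$, then $\Psi(\beta')\le\Psi(\beta)$ and $0\le\Gamma(\beta')\le\Gamma(\beta)$.
\end{prop}

For jump-diffusion instances and the componentwise order, the statement about $\Psi$ is contained in Theorem 5 of \citet{JP}. Our main result is a converse to Proposition~\ref{prop:mono}.

\section{Attainable Risk and Savings Surfaces}\label{sec:surfaces}

In this section we fix $a$, $\pref$ and the normal mixture, and we take $Y_0=0$. The parameters are time-independent and range over
\[
K=[0,\bar\lambda]\times[\underline\alpha,1-\underline\alpha],\qquad 0<\bar\lambda<1,\quad 0<\underline\alpha<1/2 .
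\]

\subsection{Constructing a Switch}

The idea is as follows. For $Y_L$ to exceed $a^{-n}$, nearly all of the last $n$ shocks must be large, while older shocks have decayed too much to matter. Under $\Q_\beta$, each large shock has its likelihood multiplied by $1+\nu$. A step in the compensation at $a^{-n}$ therefore contributes a multiple of $(1+\nu)^n$. Similarly, a step at $-a^{-n}$ contributes a multiple of $(1-\lambda)^n$.

\begin{lem}[Powers from Tails]\label{lem:tail}
For $n\ge1$ there are bounded, nonnegative Lipschitz functions $u_n^+$ (nondecreasing) and $u_n^-$ (nonincreasing) with the following properties.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for all $L\ge n\ge1$ and $\beta\in K$,
\[
\frac1C\le\frac{\E_\beta[u_n^+(Y_L)]}{(1+\nu)^n}\le C,\qquad
\frac1C\le\frac{\E_\beta[u_n^-(Y_L)]}{(1-\lambda)^n}\le C .
\]
\item[(ii)] For each $l\ge1$ there are $c_l,C_l>0$ such that $\E_\beta[u_n^\pm(Y_l)]\le C_l\exp(-c_la^{-2n})$ for all $n>l$ and $\beta\in K$.
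\end{enumerate}
\end{lem}

In logarithmic coordinates, positive combinations of these powers produce only convex functions of one variable at a time. The next lemma shows that such functions suffice.

\begin{lem}[Separation]\label{lem:sep}
Let $U,D\subset\mathbb R^2$ be compact, and suppose no point of $U$ is componentwise at most a point of $D$. Then there are finite maxima
\[
H_1(x)=\max_i\,(A_i+B_ix),\qquad H_2(y)=\max_j\,(A_j'-B_j'y),\qquad B_i,B_j'>0,
\]
such that $H_1(x)>\max\{H_2(y),0\}$ for $(x,y)\in U$ and $H_2(y)>\max\{H_1(x),0\}$ for $(x,y)\in D$.
\end{lem}

Together, the two lemmas give a compensation term whose risk-adjusted value changes sign where we wish, and which barely affects shorter reservations.

\begin{lem}[Switch]\label{lem:switch}
Let $U,D\subseteq K$ be compact, with $\beta\not\preceq\beta'$ for all $\beta\in U$ and $\beta'\in D$. For every integer $L'\ge1$ and every $M>0$, there are $L>L'$ and a bounded nondecreasing Lipschitz function $\phi$ such that
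\[
\E_\beta[\phi(Y_L)]\ge M\ \text{ on }U,\qquad \E_\beta[\phi(Y_L)]\le-M\ \text{ on }D,
\]
and $|\E_\beta[\phi(Y_l)]|\le1/M$ for all $\beta\in K$ and $1\le l\le L'$.
\end{lem}

\subsection{The Characterization}

\begin{thm}[Attainable Surfaces]\label{thm:main}
For continuous $f,G:K\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item[(a)] Both functions take values in $[0,1]$ and are nonincreasing with respect to $\preceq$, and $G(\mathbf 0)=1$.
\item[(b)] For every $\eta>0$ there is a jump-diffusion instance, with the given $a$, $\pref$ and noise law, such that $\Gamma(\mathbf 0)>0$ and
\[
|\Psi(\beta)-f(\beta)|\le\eta,\qquad
\Bigl|\frac{\Gamma(\beta)}{\Gamma(\mathbf 0)}-G(\beta)\Bigr|\le\eta\qquad\text{for all }\beta\in K .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:mono} shows that (b) implies (a). For the converse, fix an integer $N\ge2$. We use $2N$ reservation lengths, of which the first $N$ produce the risk surface and the last $N$ the savings surface. For $k=1,\dots,N$, let
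\begin{align*}
U_k&=\{f\le(k-1)/N\},& D_k&=\{f\ge k/N\},\\
U_{N+k}&=\{G\le(k-1)/N\},& D_{N+k}&=\{G\ge k/N\}.
\end{align*}
Each pair satisfies the hypothesis of Lemma~\ref{lem:switch}, and $\mathbf 0\in D_k$ for $k>N$.

\head{Step 1 (Compensation).} Let $\phi_0=\arctan$ and $L_0=1$. For $k=1,\dots,2N$ in turn, apply Lemma~\ref{lem:switch} to $(U_k,D_k)$ with $L'=L_{k-1}$ and
\[
M=2N+\sum_{i=0}^{k-1}\|\phi_i\|_\infty+N\Theta\,\ind{k>N},
\qquad\text{where}\quad\Theta=N\Bigl(1+\sum_{i=0}^N\|\phi_i\|_\infty\Bigr).
\]
Call the result $(L_k,\phi_k)$. The number $\Theta$ is used only after $\phi_N$ has been chosen.

Let $\phi=\sum_{i=0}^{2N}\phi_i$ and $\Delta_k=-\E[\phi(Y_{L_k})]$. In $\E_\beta[\phi(Y_{L_k})]$, the terms $i<k$ total at most $\sum_{i<k}\|\phi_i\|_\infty$ in absolute value, and the terms $i>k$ total at most $1$. Hence
\begin{gather}
\E_\beta[\phi(Y_{L_k})]\ge1\ \text{ on }U_k,\qquad \E_\beta[\phi(Y_{L_k})]\le-1\ \text{ on }D_k,\label{eq:sign}\\
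|\Delta_k|\le\Theta/N\ \text{ for }k\le N,\qquad \Delta_k\ge N\Theta\ \text{ for }k>N.\label{eq:delta}
\end{gather}
Set $\gamma_h=0$ and $\gamma=\gamma_0+b\phi$. Here $b>0$ is small enough to meet the Lipschitz bound, and $\gamma_0>b\|\phi\|_\infty$. Then $\gamma$ is positive, bounded and strictly increasing. Since $\gamma_h=0$, all layers are bought together.

\head{Step 2 (Reservations).} Let $\tau=L_k-1$ with probability $q_k$. For $k>N$, put $q_k=\Theta/(N\Delta_k)$. By \eqref{eq:delta}, these probabilities sum to at most $1/N$. Divide the remaining mass equally among $k=1,\dots,N$.

\head{Step 3 (Seasonality).} Put $P_0=\pref(1+\gamma_0)$ and
\[
g(t)=P_0+\Lambda\bigl(1-\cos(2\pi t/L_{2N})\bigr).
\]
We let $\Lambda\to\infty$ with everything else fixed, so that $g(t)\to\infty$ at each decision time $t\ge1$.

For $\tau=L_k-1$, the compensation per unit is $P_0+\pref\,b\,\phi(Y_{L_k})$. It lies in $(0,\bar c]$ for a constant $\bar c$ independent of $\Lambda$. Thus $\tilde m_t\le\bar c$, and a purchase at time $t$ requires $P_t<\bar c$. Suppose the station waits at time $0$ and follows the policy afterward. Its realized cost then differs from the compensation per unit by at most
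\[
\sum_{t=1}^{L_k-2}(2\bar c+|Y_t|)\,\ind{g(t)+Y_t<\bar c}.
\]
The expectation of this sum tends to zero by dominated convergence, and so does the probability of a later purchase. The same holds under $\Q_\beta$, uniformly on $K$, because the first $L_{2N}$ shocks have density at most $\underline\alpha^{-L_{2N}}$ with respect to $\P$. In particular,
\[
\tilde m_0=P_0+\pref\,b\,\E_\beta[\phi(Y_{L_k})]+o(1).
\]

Let $I_k(\beta)\in\{0,1\}$ indicate that the policy waits at time $0$ when $\tau=L_k-1$. For large $\Lambda$, \eqref{eq:sign} gives $I_k=0$ on $U_k$ and $I_k=1$ on $D_k$. Charging at time $0$ yields neither risk nor savings. Therefore, uniformly on $K$,
\[
\Psi(\beta)=\sum_{k=1}^{2N}q_kI_k(\beta)+o(1),\qquad
\Gamma(\beta)=\pref\,b\sum_{k=1}^{2N}q_k\Delta_kI_k(\beta)+o(1).
\]

\head{Step 4 (Error Bounds).} For $k\le N$ we have $\ind{f\ge k/N}\le I_k\le\ind{f>(k-1)/N}$. Hence $N^{-1}\sum_{k\le N}I_k$ is within $1/N$ of $f$. Likewise, $N^{-1}\sum_{k>N}I_k$ is within $1/N$ of $G$.

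The lengths with $k>N$ have total probability at most $1/N$, and each satisfies $q_k\Delta_k=\Theta/N$. The other lengths satisfy $\sum_{k\le N}q_k|\Delta_k|\le\Theta/N$. It follows that
\[
|\Psi-f|\le\frac2N+o(1),\qquad\Bigl|\frac{\Gamma}{\pref\,b\,\Theta}-G\Bigr|\le\frac2N+o(1).
\]
Since $G(\mathbf 0)=1$, we obtain (b) by choosing first $N$ and then $\Lambda$ large.
\end{proof}

\subsection{The Path of Recommended Parameters}

Suppose that $\beta^1,\dots,\beta^m$ solve \eqref{eq:select} for increasing tolerances, with strictly increasing savings. Proposition~\ref{prop:mono} forces
\begin{equation}\label{eq:path}
\beta^i\not\preceq\beta^j\qquad\text{whenever }i<j .
\end{equation}
Up to an arbitrarily small error, there is no other restriction. For example, the path can visit pairwise incomparable points in any order.

\begin{cor}[Arbitrary Paths]\label{cor:path}
Let $\beta^1,\dots,\beta^m\in K$ satisfy \eqref{eq:path}, let $0<\varepsilon_1<\dots<\varepsilon_m<1$, and let $\eta>0$. There is a jump-diffusion instance, with the given $a$, $\pref$ and noise law, in which the following holds for every $j$. The point $\beta^j$ is feasible at tolerance $\varepsilon_j$, and every feasible $\beta\in K$ with $\Gamma(\beta)\ge\Gamma(\beta^j)$ satisfies $|\lambda-\lambda^j|<\eta$ and $|\nu-\nu^j|<\eta$.
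\end{cor}

\begin{proof}
Let $e(\beta,\beta')=\max\{0,\lambda-\lambda',\nu-\nu'\}$. This function satisfies the triangle inequality and vanishes exactly when $\beta\preceq\beta'$. Decrease $\eta$ so that $e(\beta^i,\beta^j)>2\eta$ whenever $i<j$. With $\varepsilon_0=0$, define
\begin{align*}
f(\beta)&=\min\Bigl\{1,\;\min_i\Bigl[\frac{\varepsilon_{i-1}+\varepsilon_i}2+\frac{e(\beta^i,\beta)}\eta\Bigr]\Bigr\},\\
G(\beta)&=\max\Bigl\{0,\;\max_i\Bigl[\frac im-\frac{e(\beta,\beta^i)}\eta\Bigr]\Bigr\}.
\end{align*}
These functions satisfy condition (a) of Theorem~\ref{thm:main}. Apply the theorem with an accuracy smaller than $1/(2m)$, $1-\varepsilon_m$ and every $(\varepsilon_i-\varepsilon_{i-1})/2$. Then $\Psi(\beta^j)\le\varepsilon_j$.

If $\Psi(\beta)\le\varepsilon_j$, the definition of $f$ gives some $i\le j$ with $e(\beta^i,\beta)<\eta$. If also $\Gamma(\beta)\ge\Gamma(\beta^j)$, then $G(\beta)>(j-1)/m$, which gives some $l\ge j$ with $e(\beta,\beta^l)<\eta$. Thus $e(\beta^i,\beta^l)<2\eta$, which forces $i=l=j$.
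\end{proof}

\section{The Cost of Selecting the Degree of Risk-Aversion}\label{sec:select}

The instances above can be very large, and their absolute savings can be very small. We now turn to finite instances, where the constructions have polynomial size.

\subsection{Instances Built from Tests}

Let $\xi_1,\dots,\xi_n$ be independent coins with values in $\{0,1\}$ and rational biases. A \emph{test} is a process on finite totally ordered state sets that starts from a fixed state and reads the coins in order. Each update is nondecreasing in the state and in the coin, and the final state is an output $Z\in\{0,1\}$. A test also has a rational cutoff $\theta\in(0,1)$. It is \emph{silent} under $\beta$ if $\Q_\beta(Z=1)\le\theta$.

\begin{lem}[Assembly]\label{lem:assembly}
Consider $M$ tests on the same $n$ coins, with outputs $Z_k$ and cutoffs $\theta_k$. Let each be designated a risk test or a savings test. One can construct in polynomial time a finite instance with $\tau=n+1$, $\gamma_h=0$ and prices in $[1,M+1]$, such that for every $\beta$, time-dependent or not,
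\[
\Psi(\beta)=\frac{\#\{\text{silent risk tests}\}}M,\qquad
\Gamma(\beta)=\frac1{2M}\sum_{k\text{ silent}}\bigl(\theta_k-\P(Z_k=1)\bigr).
\]
\end{lem}

\subsection{Time-Independent Parameters}

For $N\ge2$, let $\mathcal G_N$ be the grid of parameters
\[
\lambda=\frac{N+i}{4N},\qquad\nu=\frac{N+j}{4N},\qquad1\le i,j\le N,
\]
with $\alpha=\nu/(\lambda+\nu)$. We identify a grid point with $(i,j)$, so that $\preceq$ is the componentwise order. An \emph{upper set} is a subset closed under increasing $i$ or $j$. Fix an accuracy $\eta\in(0,1/40]$.

\begin{thm}[Polynomial-Size Instances]\label{thm:poly}
For any upper sets $U,U'\subseteq\mathcal G_N$, there is a finite instance such that, for all $\beta\in\mathcal G_N$,
\[
\Psi(\beta)=\tfrac12\ind{\beta\notin U},\qquad
\bigl|\Gamma(\beta)-\tfrac18\bigl(\ind{\beta\notin U}+\ind{\beta\notin U'}\bigr)\bigr|\le\eta/2,
\]
and $\Gamma=0$ on $U\cap U'$. The instance has prices in $[1,3]$, a single reservation length of order $N^3\log(N/\eta)$, and $O(N^2\log(N/\eta))$ market states per period.
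\end{thm}

\begin{proof}
By \eqref{eq:dist}, on the grid and at $\mathbf 0$ we have
\[
d_\beta(2/3)=(2+\lambda)/3,\qquad d_\beta(1/3)=(1+\nu)/3 .
\]
Coins with these two biases therefore measure $\lambda$ and $\nu$ separately. Let $j(i)$ be the least $j$ with $(i,j)\in U$, or $N+1$ if there is none. Then $(i',j')\in U$ exactly when $i'\ge i$ and $j'\ge j(i)$ for some $i$.

The test for $U$ has rounds $i=1,\dots,N$. Round $i$ reads a block of $\ell$ coins of bias $2/3$, and then a block of $\ell$ coins of bias $1/3$. The blocks pass if their fractions of ones are at least
\[
\frac13\Bigl(2+\frac{N+i-1/2}{4N}\Bigr)\qquad\text{and}\qquad\frac13\Bigl(1+\frac{N+j(i)-1/2}{4N}\Bigr),
\]
respectively. The output is $1$ if both blocks pass in some round.

To implement this rule, use the states $\textsf{failed}<0<1<\dots<\ell<\textsf{accepted}$, starting at $0$. Within a block, the numerical states count ones (capped at $\ell$) and the other two states stay fixed. At the end of a first block, a passing count moves to $0$ and any other count moves to \textsf{failed}. At the end of a second block, a passing count moves to \textsf{accepted} and every lower state moves to $0$. The state \textsf{accepted} is absorbing and is the only state with output $1$. All of these maps are nondecreasing.

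On the grid and at $\mathbf 0$, each threshold is at least $1/(24N)$ away from the mean of its block. By Hoeffding's inequality, the probability that some block falls on the wrong side is at most $2N\exp(-2\ell/(24N)^2)$. This is at most $\eta$ for some $\ell=O(N^2\log(N/\eta))$. Hence $\Q_\beta(Z=1)\ge1-\eta$ on $U$, while $\Q_\beta(Z=1)\le\eta$ on $\mathcal G_N\setminus U$ and at $\mathbf 0$.

Now apply Lemma~\ref{lem:assembly} to a risk test for $U$ and a savings test for $U'$, both with cutoff $1/2$.
\end{proof}

We model the solution and simulation of one MDP as an \emph{evaluation} at a grid point $\beta$. It returns $\Psi(\beta)$ and an arbitrary number within $\eta$ of $\Gamma(\beta)$. A \emph{procedure}, possibly randomized, sees the instance only through evaluations and outputs a grid point, which need not have been evaluated. It \emph{succeeds} if that point is feasible for \eqref{eq:select} and has savings within $1/10$ of the best feasible grid point. It has a \emph{fixed design} if it chooses all evaluation points before seeing any answer. The regression method of \citet[Section 5]{JP}, run on the grid, has a fixed design.

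\begin{thm}[Number of MDP Solves]\label{thm:solves}
Let $\varepsilon\in[0,1/2)$, and consider instances with a feasible point in $\mathcal G_N$.
\begin{enumerate}
\item[(i)] There is a procedure that always succeeds and uses at most $2N-1$ evaluations.
\item[(ii)] A procedure with at most $q$ evaluations succeeds with probability at most $(q+1)/(2N-1)$ on some instance from Theorem~\ref{thm:poly}.
\item[(iii)] A procedure with a fixed design of at most $q$ points succeeds with probability at most $(q+2N-1)/N^2$ on some such instance.
\end{enumerate}
Certain success thus requires $2N-2$ evaluations in general, and $(N-1)^2$ with a fixed design.
\end{thm}

\begin{proof}
(i) Start at $(i,j)=(1,N)$. If the current point is feasible, record it and decrease $j$ by one. Otherwise, increase $i$ by one. The walk leaves the grid after at most $2N-1$ evaluations. By Proposition~\ref{prop:mono} and induction, every feasible point either lies above a recorded point or belongs to $\{(i',j'):i'\ge i,\ j'\le j\}$. Since $\Gamma$ is nonincreasing, some recorded point is optimal at the end. The recorded point with the largest reported savings is therefore within $2\eta$ of optimal.

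For the lower bounds, we answer each evaluation with the indicator expressions of Theorem~\ref{thm:poly}. We use pairs with $U\setminus U'=\{s\}$. Then $s$ has savings above $1/10$ and all other feasible points have savings $0$, so $s$ is the only successful output. By averaging over $s$, it suffices to count the successes of a deterministic procedure.

(ii) Let $U_0=\{i+j\ge N+1\}$. For each of the $N-1$ points $s$ with $i+j=N$, take $(U,U')=(U_0\cup\{s\},U_0)$. For each of the $N$ points $s$ with $i+j=N+1$, take $(U,U')=(U_0,U_0\setminus\{s\})$. Away from $s$, the answers agree with those for $(U_0,U_0)$. The procedure can thus succeed for $s$ only if it evaluates or outputs $s$ when run on $(U_0,U_0)$. There are at most $q+1$ such points.

(iii) For each grid point $s=(i_0,j_0)$, take $U'=\{i+j>i_0+j_0\}$ and $U=U'\cup\{s\}$. All unevaluated choices of $s$ on one antidiagonal give the same answers, so the procedure succeeds for at most one of them. There are $2N-1$ antidiagonals, which gives at most $q+2N-1$ successes among the $N^2$ choices.
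\end{proof}

\subsection{Time-Dependent Parameters}

The fast charging theorem of Jiang and Powell allows a different $\beta_t$ in every period. On this larger parameter set, selection is hard even when the instance is fully known. We use a theorem of \citet{Zuc}: for every $\zeta>0$, it is NP-hard to approximate the maximum clique, and hence the maximum independent set, of an $n$-vertex graph within a factor $n^{1-\zeta}$.

\begin{thm}[Hardness of Selection]\label{thm:hard}
For every $\zeta>0$, it is NP-hard to approximate the optimal value of \eqref{eq:select} over time-dependent parameters within a factor $T^{1-\zeta}$. This holds for feasible finite instances with $\varepsilon=0$, $\gamma_h=0$ and a single reservation length $T$.
\end{thm}

\begin{proof}
Given a graph on $\{1,\dots,n\}$, take $n$ fair coins. For each vertex $t$, form a savings test with output $\xi_t$ and cutoff $3/4$. For each edge $\{t,t'\}$, form a risk test with output $\max\{\xi_t,\xi_{t'}\}$ and cutoff $15/16$. Each test needs only two states. Apply Lemma~\ref{lem:assembly} to these $M$ tests, so that $T=n+1$.

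Let $\pi_t=\Q_\beta(\xi_t=1)=d_{\beta_{t-1}}(1/2)$. The silent vertex tests form the set $I=\{t:\pi_t\le3/4\}$. If an edge has both ends in $I$, its test is silent, because $1-(1-\pi_t)(1-\pi_{t'})\le15/16$. So $\Psi(\beta)=0$ implies that $I$ is independent and that $\Gamma(\beta)=|I|/(8M)$.

Conversely, let $I$ be independent. Put $\beta_{t-1}=(0,1/2)$ for $t\in I$, and set all remaining parameters to $(1,1/2)$. Then $\pi_t=1/2$ on $I$ and $\pi_t=1$ elsewhere. No edge test is silent, so $\Psi(\beta)=0$ and $\Gamma(\beta)=|I|/(8M)$.

The optimal value is therefore the independence number divided by $8M$. Since $T^{1-\zeta}\le n^{1-\zeta/2}$ for large $n$ (we may assume $\zeta<1$), the result follows.
\end{proof}

\begin{remark}
When $\varepsilon=0$ and $\gamma_h=0$, the value of the base model takes only two risk-neutral backward inductions. One handles the layers up to $1-\delta$, which must be bought by time $T-1$, and the other handles the remaining layers. The supremum is approached by forcing slightly more than $1-\delta$. The hardness in Theorem~\ref{thm:hard} thus comes entirely from restricting the search to policies of the risk-averse MDP.
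\end{remark}

\section{Insights and Discussion}

Our results suggest two changes to tuning practice. First, the coordinates $(\lambda,\nu)$ order more pairs of parameters than $(\lambda,\alpha)$ do, and both metrics are monotone in them. By Theorem~\ref{thm:main}, any additional shape restriction on continuous surfaces over $K$ that is preserved under uniform limits fails for the model as a whole. Second, monotonicity is best used to decide which MDP to solve next. On a $100\times100$ grid, the staircase search needs at most $199$ solves, while a fixed design with the same guarantee on finite instances needs at least $9{,}801$.

These are worst-case statements, and they do not conflict with the good fit that Jiang and Powell report in their case study. Theorem~\ref{thm:main} places no bound on the reservation lengths or on the seasonal period and amplitude. It also excludes $\lambda=1$ and controls savings only relative to the risk-neutral policy. Theorems~\ref{thm:poly}--\ref{thm:hard} have polynomial-size instances, but these use general monotone price chains with a random initial state. We do not know whether similar instances of polynomial size exist with linear price dynamics.

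\section{Conclusion}

We have determined which continuous risk and relative savings surfaces the fast charging model of Jiang and Powell can approximate, for time-independent parameters in a compact rectangle with $\lambda<1$. Monotonicity and normalization are the only restrictions, and the recommended path inherits this freedom. For finite monotone price chains, tuning on an $N\times N$ grid takes about $2N$ solves with adaptive sampling and about $N^2$ with a fixed design. With time-dependent parameters, tuning is NP-hard to approximate even on instances where the base model is easy.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
By backward induction, $m_t$ and $\tilde m_t$ are nonincreasing in $s$ and nondecreasing in $y$. The formula for $V_T$ follows from \eqref{eq:linear}. Suppose that it holds for $V_{t+1}$. Then $V_{t+1}$ is nondecreasing in $y$, so \eqref{eq:linear} turns the objective in \eqref{eq:bellman} into
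\[
\int_r^{r'}p_t(y)\,ds+\int_{r'}^1\tilde m_t(s,y)\,ds .
\]
The set $\{s:p_t(y)<\tilde m_t(s,y)\}$ is an initial interval of $[0,1]$. The smallest minimizer buys exactly the part of this interval above $r$. The minimum equals $\int_r^1m_t(s,y)\,ds$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Fix $\tau=T$. Let $\sigma_s$ be the time at which layer $s$ is bought under $\beta$, with $\sigma_s=T$ if it is never bought. Define $\sigma_s'$ in the same way for $\beta'$. Stochastic dominance and monotonicity in $y$ show, by backward induction, that $\tilde m_t$ is at least as large under $\beta'$ as under $\beta$. Hence $\sigma_s'\le\sigma_s$ on every path, which proves the claim about $\Psi$.

The total cost under $\beta$ is $\int_0^1C_s\,ds$. Here $C_s=P_{\sigma_s}$ if $\sigma_s<T$, and otherwise $C_s=\pref[1+2\gamma_h(1-s)+\gamma(Y_{T+1})]$. Let $\mathcal F_t$ be the history at time $t$. We claim that
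\[
\E[C_s\mid\mathcal F_t]\le m_t(s,Y_t)\qquad\text{on }\{\sigma_s\ge t\}.
\]
For $t=T$, this holds because the noise is stochastically larger under $\Q_\beta$ than under $\P$. For $t<T$, both sides equal $P_t$ on $\{\sigma_s=t\}$. On $\{\sigma_s>t\}$, induction and the same dominance give
\[
\E[C_s\mid\mathcal F_t]\le\E[m_{t+1}(s,Y_{t+1})\mid\mathcal F_t]\le\tilde m_t(s,Y_t)=m_t(s,Y_t).
\]
This proves the claim. Since $m_t\le P_t$ for $t<T$, replacing $\sigma_s$ by a smaller stopping time cannot lower the expected cost of the layer. Using $\sigma_s'$ gives $\Gamma(\beta')\le\Gamma(\beta)$. Using the stopping time $0$ shows that savings are nonnegative for every parameter.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Under $\Q_\beta$, each shock has density $w$ with respect to $\P$, where $w=1-\lambda$ below the $\alpha$-quantile and $w=1+\nu$ above it. There are constants $W>1$ and $z_0$ such that, for all $\beta\in K$, we have $W^{-1}\le w\le W$ and the quantile lies in $(-z_0,z_0)$.

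We construct $u_n^+$ using only the bounds on $w$ and the fact that $w$ equals a constant $\omega=1+\nu$ on $[z_0,\infty)$. The same construction for $-\xi$, with $\omega=1-\lambda$, gives $u_n^-$ after reflecting the argument. Below, $c$ and $C$ denote positive constants that depend only on $a$, the noise law and $K$.

Number the shocks from the most recent one, starting at $0$. Under either law, $Y_L$ is then distributed as $X_L=\sum_{j=0}^{L-1}a^j\xi_j$. Define
\[
u_n^+(x)=\min\{1,(x-a^{-n})^+\}\Big/\int_{a^{-n}}^{a^{-n}+1}\P(X_n>z)\,dz .
\]
The numerator at $x=X_L$ has $\Q_\beta$-expectation $\int_{a^{-n}}^{a^{-n}+1}\Q_\beta(X_L>z)\,dz$. It therefore suffices to bound $\Q_\beta(X_L>z)/\P(X_n>z)$ for $z\in[a^{-n},a^{-n}+1]$.

\head{Step 1 (Regularity of the Tail).} Work under $\P$ and condition on the mixture components of the shocks. Then $\xi_j$ is normal with mean $\mu_j$ and variance $v_j$, and $X_n$ is normal with mean $\mu$ and variance $v$. Uniformly in $n$ and in the components, $|\mu_j|,|\mu|\le C$ and $c\le v_j,v\le C$.

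The standard normal hazard rate is increasing and is at most $1+|x|$ at $x$. So for $x\ge1$, the conditional hazard rate of $X_n$ is at most $Cx$ on $(-\infty,x]$. Integrating it and averaging over the components gives
\begin{equation}\label{eq:hazard}
\P(X_n>x-r)\le e^{Cxr}\,\P(X_n>x)\qquad(x\ge1,\ r\ge0).
\end{equation}
Since $\P(X_n>0)\ge c$, taking $r=x$ also gives $\P(X_n>x)\ge ce^{-Cx^2}$.

\head{Step 2 (The Last $n$ Shocks).} Condition further on $X_n=x$, where $x\ge a^{-n}/2$. For $1\le k\le n$ and $j=n-k$, the shock $\xi_j$ is conditionally normal with variance at most $C$ and mean
\[
\mu_j+a^jv_j(x-\mu)/v\;\ge\;ca^{-k}-C .
\]
Let $J$ be the largest $k$ with $\xi_{n-k}<z_0$, or $0$ if there is none. The conditional probability of $J=k$ is at most $C\exp(-ca^{-2k})$. The conditional mean of $W^{2J}$ is thus at most $C$. By Jensen's inequality, that of $W^{-2J}$ is at least $1/C$.

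The ratio $\omega^{-n}\prod_{j<n}w(\xi_j)$ lies between $W^{-2J}$ and $W^{2J}$. Integrating over the components and the tail of $X_n$ yields
\begin{equation}\label{eq:head}
c\,\omega^n\,\P(X_n>x)\le\Q_\beta(X_n>x)\le C\,\omega^n\,\P(X_n>x)\qquad(x\ge a^{-n}/2).
\end{equation}

\head{Step 3 (Older Shocks).} Let $L\ge n$ and $S=X_L-X_n$, which is independent of $X_n$ under $\Q_\beta$. Since $z\le2a^{-n}$, we have $z|S|\le2\sum_{j\ge0}a^j|\xi_{n+j}|$. Jensen's inequality with the weights $(1-a)a^j$ gives, for every $\theta>0$,
\begin{equation}\label{eq:mgf}
\E_\beta\bigl[e^{\theta z|S|}\bigr]\le W\,\E\bigl[e^{2\theta|\xi_0|/(1-a)}\bigr]=:C(\theta)<\infty .
\end{equation}

For the upper bound, split according to whether $|S|\le z/2$. Using \eqref{eq:head}, \eqref{eq:hazard} and Markov's inequality, we obtain
\[
\Q_\beta(X_L>z)\le C\,\omega^n\,\P(X_n>z)\,\E_\beta\bigl[e^{Cz|S|}\bigr]+C(\theta)\,e^{-\theta z^2/2}.
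\]
The expectation is bounded by \eqref{eq:mgf}. Because $n\le Cz^2$, Step 1 gives $\omega^n\P(X_n>z)\ge ce^{-Cz^2}$. For a sufficiently large fixed $\theta$, the last term is therefore also at most $C\omega^n\P(X_n>z)$.

For the lower bound, \eqref{eq:mgf} provides a constant $C'$ with $\Q_\beta(|S|\le C'/z)\ge1/2$. By \eqref{eq:head}, and by \eqref{eq:hazard} with $x=z+C'/z$ and $r=C'/z$,
\[
\Q_\beta(X_L>z)\ge\tfrac12\,\Q_\beta(X_n>z+C'/z)\ge c\,\omega^n\,\P(X_n>z).
\]
This proves (i).

\head{Step 4 (Short Horizons).} Fix $l$ and let $n>l$. Let $\bar v$ be the largest component variance, and put $\bar v_l=\bar v\sum_{j<l}a^{2j}$. For $z\ge C$,
\[
\Q_\beta(X_l>z)\le W^l\,\P(X_l>z)\le W^l\exp\bigl(-(z-C)^2/(2\bar v_l)\bigr).
\]
With a probability $\kappa_l>0$ that does not depend on $n$, the shocks $\xi_0,\dots,\xi_l$ all come from a component of variance $\bar v$. In that case $v\ge\bar v_{l+1}$. Hence
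\[
\P(X_n>z)\ge\kappa_l\bigl[1-\Phi\bigl((z+C)/\sqrt{\bar v_{l+1}}\bigr)\bigr],
\]
where $\Phi$ is the standard normal distribution function. Since $\bar v_{l+1}>\bar v_l$, the ratio of the two probabilities is at most $C_le^{-c_lz^2}$. Enlarging $C_l$ covers $z<C$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
By compactness, there is $\eta>0$ such that no $(x',y')\in U$ and $(x,y)\in D$ satisfy both $x'\le x+2\eta$ and $y'\le y+2\eta$. Choose $\bar x$ with $\bar x\ge x+\eta$ for all $(x,y)\in D$, and put
\[
h_0(y)=\min\bigl\{\bar x,\ \inf\{x'-\eta:(x',y')\in U,\ y'\le y+\eta\}\bigr\},
\]
where $\inf\varnothing=\infty$. This function is bounded and nonincreasing. On the interval $[y-\eta,y+\eta]$, it is at most $x-\eta$ if $(x,y)\in U$, and at least $x+\eta$ if $(x,y)\in D$.

Convolve $h_0$ with a smooth probability density supported in $[-\eta,\eta]$, and subtract $cy$ for a small $c>0$. The result is a smooth function $h$ with $h'\le-c$, such that $x>h(y)$ on $U$ and $x<h(y)$ on $D$.

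Take a compact interval containing all coordinates of $U\cup D$. For large $\theta$, the function $e^{\theta h}$ is convex there, because its second derivative is $\theta(\theta h'^2+h'')e^{\theta h}$. It also has a negative derivative. The functions $e^{\theta x}$ and $e^{\theta h(y)}$ satisfy the required strict inequalities. Each is a uniform limit on the interval of maxima of finitely many of its tangent lines. By compactness, sufficiently close approximations satisfy the same inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Use the coordinates $x=\log(1+\nu)$ and $y=-\log(1-\lambda)$. They are continuous on $K$ and turn $\preceq$ into the componentwise order. Apply Lemma~\ref{lem:sep} to the images of $U$ and $D$. For an integer $m\ge1$, let
\[
\phi=\sum_ie^{mA_i}\,u^+_{\lceil mB_i\rceil}-\sum_je^{mA_j'}\,u^-_{\lceil mB_j'\rceil},
\]
and take $L$ larger than $L'$ and all the subscripts. The function $\phi$ is bounded, nondecreasing and Lipschitz.

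By Lemma~\ref{lem:tail}(i), the $\Q_\beta$-expectations of the two sums at $Y_L$ are within constant factors of $e^{mH_1(x)}$ and $e^{mH_2(y)}$, respectively. The factors do not depend on $m$ or $\beta$. As $m\to\infty$, it follows that $\E_\beta[\phi(Y_L)]$ tends uniformly to $+\infty$ on $U$ and to $-\infty$ on $D$.

Finally, let $B>0$ be the smallest of the numbers $B_i$ and $B_j'$. For $l\le L'$ and large $m$, Lemma~\ref{lem:tail}(ii) gives
\[
\sup_{\beta\in K}|\E_\beta[\phi(Y_l)]|\le e^{O(m)}\exp(-c_la^{-2mB})\longrightarrow0 .
\]
Any sufficiently large $m$ therefore works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assembly}]
The market state is a pair $(k,z)$, ordered lexicographically. The index $k$ is uniform on $\{1,\dots,M\}$, is observed at time $0$, and never changes. The component $z$ is the state of test $k$, frozen after time $n$. The updates are nondecreasing in the state and the coin.

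Decisions are made at times $0,\dots,n$. Set $P_0=k+\theta_k/2$, and $P_t=k+1$ for $0<t<n$. The last price and the compensation per unit are as follows:
\[
\begin{array}{l|cc}
&P_n&\text{compensation}\\\hline
\text{risk test}&k+1&k+Z_k/2\\
\text{savings test}&k+Z_k/2&k+1
\end{array}
\]
All values for index $k$ lie in $[k,k+1]$, so they are nondecreasing in the market state. The compensation has the required form with $\pref=1/2$ and $\gamma_h=0$.

By Proposition~\ref{prop:layer}, nothing is bought at the price $k+1$. A station that waits at time $0$ thus pays $k+Z_k/2$ for either kind of test. It leaves the battery empty for a risk test, and fills it at time $n$ for a savings test. Hence $\tilde m_0=k+\Q_\beta(Z_k=1)/2$, and the station waits exactly when test $k$ is silent. Its expected savings in that case are $(\theta_k-\P(Z_k=1))/2$. Averaging over $k$ gives both formulas.
\end{proof}

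\end{document}
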